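# The worst-case numerical rank of the iterates for the skew-symmetric solution of the matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Yin and Guo gave a finite iterative method for the least-norm skew-symmetric solution $X^*$ of $AXB=C$. We determine how far its iterates can be compressed when $X^*$ has rank at most four. The method is started from zero in exact arithmetic, and numerical rank is measured at tolerance $\varepsilon\|X^*\|$ in the Frobenius norm. For matrices of order $n$ and $0<\varepsilon<1/2$, the worst-case numerical rank of an iterate is $(1-4\varepsilon^2)n+O(\log n)$, and such a rank can occur within $\log_2 n$ steps. If $A$ has full column rank, $B$ has full row rank, and the product of their condition numbers is at most $\kappa$, the worst case over all orders is $\varepsilon^{-\Theta(\kappa)}$, for large $\kappa$ and $\varepsilon\le\varepsilon_0<1/2$. For the same equations, the method without its skew-symmetrization step has numerical ranks $O(\kappa\log(1/\varepsilon))$. The threshold $1/2$ is exact.

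*MSC:* 65F10; 65F45; 65F55

*Keywords:* Iterative method; Skew-symmetric solution; Numerical rank; Lower bound

## 1. Introduction

We write $\mathbb R^{m\times n}$ for the real $m\times n$ matrices and $SSR^{n\times n}$ for the real skew-symmetric matrices of order $n$. The inner product is $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$, and $\|\cdot\|$ is the Frobenius norm. The operator norm is $\|\cdot\|_2$, the spectral condition number is $\kappa(\cdot)$, and $\oplus$ is the direct sum. For symmetric matrices, $\preceq$ is the positive semidefinite order.

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times p}$ and $0\ne C\in\mathbb R^{m\times p}$. We always assume that

$$AXB=C,\qquad X\in SSR^{n\times n},\tag{1}$$

is consistent, and we denote its least-norm solution by $X^*$. Let $X_1=0,X_2,\dots$ be the exact iterates of the method of Huang, Yin and Guo [6], recalled in Algorithm 2.1. Put

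$$\operatorname{rank}_\varepsilon X_k=\min\{\operatorname{rank}Z:\ Z\in\mathbb R^{n\times n},\ \|X_k-Z\|\le\varepsilon\|X^*\|\}.$$

We study two problems.

**Problem I.** Given $n$ and $\varepsilon$, find the largest value $\Psi_{\rm I}(n,\varepsilon)$ of $\operatorname{rank}_\varepsilon X_k$ over all $k$ and all equations (1) with $\operatorname{rank}X^*\le4$.

**Problem II.** Given $\kappa$ and $\varepsilon$, find the largest value $\Psi_{\rm II}(\kappa,\varepsilon)$ of $\operatorname{rank}_\varepsilon X_k$ over all $k$, all $n$, and all equations (1) in which $\operatorname{rank}X^*\le4$, $\operatorname{rank}A=\operatorname{rank}B=n$ and $\kappa(A)\kappa(B)\le\kappa$.

The method of [6], like that of Peng, Hu and Zhang [10] for symmetric solutions, is a matrix form of Craig's method [2]. It reaches $X^*$ in finitely many steps, but it works with full $n\times n$ matrices. When $X^*$ has low rank, a natural improvement is to keep the iterates in factored low-rank form. The two problems ask how much this can save.

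Intermediate growth of the rank is a known obstacle for conjugate gradient methods applied to matrix equations; see Kressner, Plešinger and Tobler [7] and Simoncini and Hao [12]. Kressner and Uschmajew [8] obtained upper bounds on numerical ranks by balancing the convergence rate of an iteration against its rank growth per step. Recently, Lungová and Plešinger [9] considered the positive definite Lyapunov equation with right-hand side $bb^T$. They bounded the rank of the $k$th iterate by the dimension of a Krylov subspace, hence by $k$, and gave an experiment attaining their bound on the maximal rank. The two terms of the Lyapunov operator commute, while the two terms created by skew-symmetrization in general do not. We know of no earlier lower bound showing that the numerical rank of the iterates can then be exponential, in the number of steps or in the condition number, while the solution has bounded rank.

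The results are arranged as follows. In Section 2 we prove that, for $n\ge11$ and $0<\varepsilon<1/2$,

$$(1-4\varepsilon^2)n-\log_2n-5\le\Psi_{\rm I}(n,\varepsilon)\le(1-4\varepsilon^2)n+5.$$

For $\varepsilon\ge1/2$ the numerical rank is at most four. In Section 3 we prove that

$$\varepsilon^{-c\kappa}\le\Psi_{\rm II}(\kappa,\varepsilon)\le\varepsilon^{-\kappa}\qquad(0<\varepsilon\le\varepsilon_0<1/2,\quad\kappa\ge\kappa_0),$$

where $c>0$ and $\kappa_0$ depend only on $\varepsilon_0$. These two constants are not optimized. Section 4 gives examples and a comparison with the unconstrained iteration. Our lower bounds concern the iterates of [6]. They do not apply to methods that follow a different sequence through preconditioning or truncation.

## 2. The solution of Problem I

We first recall the method and derive upper bounds. We then give a construction that forces a chosen matrix into an iterate.

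**Algorithm 2.1** (see [6]).

*Step 1:* Set $X_1=0$, $R_1=C$, $P_1=A^TR_1B^T$, $Q_1=\frac12(P_1-P_1^T)$ and $k=1$.

*Step 2:* If $R_k=0$, stop. Otherwise compute

$$X_{k+1}=X_k+\frac{\|R_k\|^2}{\|Q_k\|^2}Q_k,\qquad R_{k+1}=C-AX_{k+1}B,$$

$$P_{k+1}=A^TR_{k+1}B^T,\qquad Q_{k+1}=\frac12(P_{k+1}-P_{k+1}^T)+\frac{\operatorname{tr}(P_{k+1}Q_k)}{\|Q_k\|^2}Q_k.$$

*Step 3:* Increase $k$ by one and return to Step 2.

After termination we continue the sequence $X_k$ as a constant. Put $G=A^TA$, $H=BB^T$ and

$$\mathcal MX=\tfrac12(GXH+HXG),\qquad \mathcal K_k=\operatorname{span}\{\mathcal MX^*,\dots,\mathcal M^kX^*\}.$$

The operator $\mathcal M$ is self-adjoint on $SSR^{n\times n}$, and $\langle\mathcal MX,X\rangle=\|AXB\|^2$ there. The first lemma is the usual characterization of Craig's method.

**Lemma 2.1.** *The iterate $X_{k+1}$ is the orthogonal projection of $X^*$ onto $\mathcal K_k$.*

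**Proof.** Suppose that $R_1,\dots,R_k\neq0$. By [6, Lemmas 2.2 and 2.3], the matrices $Q_1,\dots,Q_k$ are pairwise orthogonal and satisfy $\langle X^*-X_i,Q_i\rangle=\|R_i\|^2$. In particular they are nonzero.

Since $\frac12(P_i-P_i^T)=\mathcal M(X^*-X_i)$, induction gives $Q_i\in\mathcal K_i$. Thus $Q_1,\dots,Q_k$ form an orthogonal basis of $\mathcal K_k$. As $X_i\perp Q_i$, the coefficient of $Q_i$ in $X_{k+1}$ is $\langle X^*,Q_i\rangle/\|Q_i\|^2$, as required.

The final iterate is a solution in the range of $\mathcal M$. It is therefore orthogonal to all skew-symmetric solutions of $AXB=0$, and so equals $X^*$. Hence the assertion persists after termination. □

**Lemma 2.2.** *Let $r=\operatorname{rank}X^*$. Then*

$$\operatorname{rank}X_{k+1}\le(2^{k+1}-2)r.\tag{2}$$

*Moreover, $\operatorname{rank}_\varepsilon X_k\le r$ for $\varepsilon\ge1/2$, and $\operatorname{rank}_\varepsilon X_k\le r+\lceil(1-4\varepsilon^2)n\rceil$ for $0<\varepsilon<1/2$.*

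**Proof.** The operator $\mathcal M$ at most doubles the rank, which gives (2). Since $X_k\perp X^*-X_k$, we have $\|X_k-\frac12X^*\|=\frac12\|X^*\|$. Keeping the $\rho$ largest singular values of $X_k-\frac12X^*$ leaves an error of at most $\frac12\sqrt{1-\rho/n}\,\|X^*\|$. The other two bounds follow. □

We now describe the equations used for both lower bounds. Let $F_1,F_2\in\mathbb R^{N\times N}$ be symmetric positive definite, and define

$$\mathcal NY=\tfrac12(F_1YF_1+F_2YF_2),\qquad Y\in\mathbb R^{N\times N}.$$

Let $d\ge1$, $0<z_0<z_1<\dots<z_d$ and $n=d+2+2N$. Take $A$ and $B$ to be the positive definite square roots of

$$G=\operatorname{diag}(2z_j-z_0)_{j=0}^d\oplus(z_0)\oplus F_1\oplus F_2,\qquad H=I_{d+2}\oplus F_2\oplus F_1.\tag{3}$$

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. The map

$$J(x,Y)=\frac1{\sqrt2}\left[\begin{pmatrix}0&x\\-x^T&0\end{pmatrix}\oplus\begin{pmatrix}0&Y\\-Y^T&0\end{pmatrix}\right]$$

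is a linear isometry from $\mathbb R^{d+1}\times\mathbb R^{N\times N}$ into $SSR^{n\times n}$. Block multiplication gives

$$\mathcal MJ(x,Y)=J\big(\operatorname{diag}(z_0,\dots,z_d)x,\ \mathcal NY\big).\tag{4}$$

Let $L_0,\dots,L_d$ be the Lagrange basis polynomials of degree $d$ for the nodes $z_j$. For a given $Y_0\in\mathbb R^{N\times N}$ put

$$f_j(\lambda)=\frac{\lambda L_j(\lambda)}{z_j},\qquad W_j=f_j(\mathcal N)Y_0,\qquad\gamma=\prod_{j=1}^d\frac{z_j}{z_j-z_0}.$$

The next lemma controls the iteration by choosing weights at the nodes. This device is classical in worst-case convergence analysis; see Greenbaum [5].

**Lemma 2.3.** *Let $0<\delta\le1/2$. Suppose that $W_0\ne0$ and that all eigenvalues of $\mathcal N$ are at least $z_0/\delta^2$. Put $\widehat W=W_0/\|W_0\|$, and let $\Lambda>\sum_{j=1}^d\|W_j\|/\|W_0\|$. Then there is $X^*\in SSR^{n\times n}$ of rank $2+2\operatorname{rank}Y_0$ such that, with $A,B$ given by (3) and $C=AX^*B$,*

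$$\|X^*-J(e_0,0)\|\le\frac\Lambda\delta+\frac{\|Y_0\|}{\|W_0\|},\tag{5}$$

$$\|2\gamma(X^*-X_{d+2})-J(e_0,-\widehat W)\|\le2\delta.\tag{6}$$

**Proof.** Put $\eta=1/\|W_0\|$. Choose positive numbers $w_j\ge\eta\|W_j\|$, $1\le j\le d$, with sum $\Lambda$. Set

$$x_0=1,\qquad x_j=\sqrt{\Lambda w_j}/\delta\quad(j\ge1),\qquad X^*=J(x,\eta Y_0).$$

This matrix has the stated rank and satisfies (5). It is the only solution of (1), since $A$ and $B$ are nonsingular.

Define a linear map $\mathcal T:\mathbb R^{d+1}\to\mathbb R^{N\times N}$ by $\mathcal Te_j=\eta W_j/x_j$. Then $\mathcal Te_0=\widehat W$, and the adjoint satisfies

$$\|\mathcal T^*\widehat W-e_0\|^2\le\sum_{j=1}^d\frac{w_j^2}{x_j^2}=\delta^2.\tag{7}$$

The $f_j$ form a basis of the polynomials of degree at most $d+1$ that vanish at zero. By (4), $f_j(\mathcal M)X^*=x_jJ(e_j,\mathcal Te_j)$. Hence

$$\mathcal K_{d+1}=\{J(\xi,\mathcal T\xi):\xi\in\mathbb R^{d+1}\}.$$

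Let $\Pi$ be the orthogonal projector onto $\mathcal K_{d+1}^\perp$, and let $\chi(\lambda)=\prod_{j=0}^d(1-\lambda/z_j)$. Since $\chi(0)=1$, Lemma 2.1 gives

$$X^*-X_{d+2}=\Pi X^*=\Pi\,\chi(\mathcal M)X^*=\Pi J\big(0,\eta\chi(\mathcal N)Y_0\big).$$

Now $\gamma\chi(\lambda)=-(1-z_0/\lambda)f_0(\lambda)$ and $\|z_0\mathcal N^{-1}\|_2\le\delta^2$. Therefore $2\gamma(X^*-X_{d+2})$ is within $2\delta^2$ of $\Pi J(0,-2\widehat W)$.

Since $J(e_0,\widehat W)\in\mathcal K_{d+1}$, we have $\Pi J(0,-2\widehat W)=\Pi J(e_0,-\widehat W)$. By (7), $J(e_0,-\widehat W)$ is within $\delta$ of $J(\mathcal T^*\widehat W,-\widehat W)$, which lies in $\mathcal K_{d+1}^\perp$. So $\Pi$ moves $J(e_0,-\widehat W)$ by at most $\delta$. As $\delta+2\delta^2\le2\delta$, (6) follows. □

With this lemma, almost all singular values of an early iterate can be approximately prescribed. For a positive integer $i$, write $|i|=\lfloor\log_2i\rfloor$.

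**Theorem 2.1.** *Let $N\ge4$, $k=\lfloor\log_2N\rfloor$ and $n=2N+k+1$. Let $\sigma_2,\dots,\sigma_N>0$ satisfy $\sum_{i=2}^N\sigma_i^2=1$. Let $E$ be the diagonal matrix with $E_{11}=0$ and $E_{ii}=(-1)^{|i|-1}\sigma_i$ for $i\ge2$. For every $\tau>0$ there is an equation (1), with $A,B$ symmetric positive definite of order $n$ and $\operatorname{rank}X^*=4$, such that*

$$\|X^*-J(e_0,0)\|\le\tau,\qquad\big\|X_{k+1}-\tfrac12J(e_0,E)\big\|\le\tau.$$

**Proof.** We may assume $\tau\le1$. Regard $1,\dots,N$ as a binary tree in which $i\ge2$ has parent $i'=\lfloor i/2\rfloor$. The depth of $i$ is $|i|$. Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. Put $Y_0=u_1u_1^T$, $\sigma_1=1$ and $\beta_i=\sqrt{2\sigma_i/\sigma_{i'}}$. For $0<t<1$ and $a=1,2$ define

$$F_a=I+\sum_{\substack{2\le i\le N\\ i\equiv a\ ({\rm mod}\ 2)}}\beta_i\,t^{-2|i|-1}(tu_{i'}+u_i)(tu_{i'}+u_i)^T.$$

*Step 1: the limit $t\to0$.* Let $\mathcal U_j=\operatorname{span}\{u_v:|v|\le j\}$. Then $F_a\mathcal U_j\subset\mathcal U_{j+1}$, so the rows and columns of $\mathcal N^jY_0$ lie in $\mathcal U_j$.

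Let $|v|\le j$. If $|v|=j$ and $v$ has a child $i\equiv a\pmod 2$, then $t^{2j+2}F_au_v\to\beta_iu_i$. Otherwise $t^{2j+2}F_au_v\to0$. With $b_j=t^{-4j}$, induction on $j$ therefore gives

$$\frac{\mathcal N^jY_0}{b_1\cdots b_j}\longrightarrow\sum_{|i|=j}\sigma_iu_iu_i^T,\qquad 0\le j\le k.$$

Consider the polynomial

$$f(\lambda)=\frac\lambda{b_1}\prod_{j=2}^k\Big(1-\frac\lambda{b_j}\Big).$$

For $1\le j\le k$, its coefficient of $\lambda^j$ is $(-1)^{j-1}(1+o(1))/(b_1\cdots b_j)$. Hence $f(\mathcal N)Y_0\to E$. Fix $t$ so that $f(\mathcal N)Y_0$ is nonzero and, after normalization, lies within $\tau/2$ of $E$.

*Step 2: the limit $z_0\to0$.* Take $d=k-1$, $z_j=b_{j+1}$ for $1\le j\le d$, and $\delta=\tau/2$. Then $f_0=(\gamma b_1/z_0)f$, so $\|\widehat W-E\|\le\tau/2$.

As $z_0\to0$, we have $\gamma\to1$ and $\|W_0\|\to\infty$, while $W_1,\dots,W_d$ stay bounded. Lemma 2.3 thus applies with $\Lambda\to0$. By (5), $X^*\to J(e_0,0)$. By (6),

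$$\big\|X_{k+1}-\tfrac12J(e_0,E)\big\|\le\tau/2+\tau/4+o(1).$$

A sufficiently small $z_0$ gives both assertions. □

**Theorem 2.2.** *For $n\ge11$ and $0<\varepsilon<1/2$,*

$$(1-4\varepsilon^2)n-\log_2n-5\le\Psi_{\rm I}(n,\varepsilon)\le(1-4\varepsilon^2)n+5.$$

*The lower bound is reached within $\log_2n$ steps, with $A$ and $B$ symmetric positive definite. For $\varepsilon\ge1/2$ we have $\Psi_{\rm I}(n,\varepsilon)\le4$.*

**Proof.** The upper bounds follow from Lemma 2.2.

Take the largest $N$ with $2N+\lfloor\log_2N\rfloor+1\le n$, and put $k=\lfloor\log_2N\rfloor$. Then $N\ge4$, $k<\log_2n$ and $2N-2\ge n-k-5$. Apply Theorem 2.1 with $\sigma_2=\dots=\sigma_N$. To reach order $n$, append identity blocks to $A,B$ and a zero block to $X^*$. This only appends a zero block to the iterates.

The second diagonal block of $\frac12J(e_0,E)$ has norm $1/2$ and has $2N-2$ equal nonzero singular values. Its distance from the matrices of rank at most $\rho\le2N-2$ is

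$$\tfrac12\sqrt{1-\rho/(2N-2)}.$$

This exceeds $\varepsilon$ for each of the finitely many integers $0\le\rho<(1-4\varepsilon^2)(2N-2)$. For small $\tau$ we conclude that $\operatorname{rank}_\varepsilon X_{k+1}\ge(1-4\varepsilon^2)(2N-2)$. □

By (2), an iterate of rank $\rho$ needs more than $\log_2\rho-3$ steps when $r\le4$. For fixed $\varepsilon$, the number of steps in Theorem 2.2 is therefore the least possible up to an additive constant.

## 3. The solution of Problem II

The limits in Section 2 give no control of the condition numbers, so a different pair $F_1,F_2$ is needed here. We begin with the upper bound, which applies the argument of [8] with the Chebyshev convergence rate.

**Lemma 3.1.** *Suppose that $\operatorname{rank}A=\operatorname{rank}B=n$, $\kappa(A)\kappa(B)\le\kappa$ and $r=\operatorname{rank}X^*$. For $0<\varepsilon<1/2$ and all $k$,*

$$\operatorname{rank}_\varepsilon X_k\le4r\,(2/\varepsilon)^{(\kappa\ln2)/2}.$$

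**Proof.** The condition number of $\mathcal M$ is at most $\kappa^2$. Lemma 2.1 and the standard Chebyshev estimate give

$$\|X^*-X_{k+1}\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|X^*\|\le2e^{-2k/\kappa}\|X^*\|.$$

Put $k_0=\lceil\frac\kappa2\ln\frac2\varepsilon\rceil$. For $k\ge k_0$, the difference $X_{k+1}-X_{k_0+1}$ is the projection of $X^*-X_{k_0+1}$ onto $\mathcal K_k$. Its norm is thus at most $\varepsilon\|X^*\|$. By (2), every iterate has numerical rank at most $2^{k_0+1}r$. □

For the lower bound we construct $\mathcal N$ so that its top eigenvector has numerical rank exponential in a parameter $\ell$, while its spectral gap is at least of order $\ell^{-2}$.

The tools come from quantum Markov chains. Lemma 3.2 is a real matrix version of the Dirichlet form identity for the detailed-balanced generators of [1]; see also [11]. Formula (9) and the comparison (10) are the rejection term and the gap comparison of Gilyén, Chen, Doriguello and Kastoryano [3, Theorems 1 and 4]. Our eigenvector spreads its norm evenly over many scales, like the states of van Dam and Hayden [13]. Related trade-offs between entanglement and gap in spin chains appear in [4]. We prove all the statements that we use.

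Let $\Phi=\operatorname{diag}(\varphi_v)$ be positive definite and let $F$ be symmetric. For $\mu>0$, let $F^{(\mu)}$ keep the entries $F_{vw}$ with $\varphi_w/\varphi_v=\mu$ and be zero elsewhere. Let $K_F$ be the unique solution of $K\Phi+\Phi K=F\Phi F$.

**Lemma 3.2.** *For any real $Y$ of the same order as $F$, put $\Delta_\mu=F^{(\mu)}Y-\mu YF^{(\mu)}$. Then*

$$\mathcal E_F(Y):=\langle K_FY+YK_F-FYF,\,Y\rangle=\sum_{\mu,\nu}\frac{\langle\Delta_\mu,\Delta_\nu\rangle}{\mu+\nu}\ge0.\tag{8}$$

**Proof.** We have $(F^{(\mu)})^T=F^{(1/\mu)}$ and $(K_F)_{vw}=\sum_uF_{uv}F_{uw}\varphi_u/(\varphi_v+\varphi_w)$. Consequently

$$K_F=\sum_{\mu,\nu}\frac{(F^{(\mu)})^TF^{(\nu)}}{\mu+\nu}=\sum_{\mu,\nu}\frac{\mu\nu}{\mu+\nu}F^{(\mu)}(F^{(\nu)})^T.$$

Expanding the sum in (8) thus gives

$$\langle K_FY+YK_F,Y\rangle-2\sum_{\mu,\nu}\frac\nu{\mu+\nu}\langle F^{(\mu)}Y,YF^{(\nu)}\rangle.$$

The substitution $(\mu,\nu)\mapsto(1/\mu,1/\nu)$ preserves the last inner product and changes its weight to $\mu/(\mu+\nu)$. Averaging the two expressions turns the last term into $-\langle FY,YF\rangle=-\langle FYF,Y\rangle$. This proves the identity.

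The inequality holds because the Cauchy matrix $[1/(\mu+\nu)]$ on distinct positive numbers is positive definite. Indeed, it is the Gram matrix of the functions $e^{-\mu t}$ on $(0,\infty)$. □

**Lemma 3.3.** *There is an absolute constant $0<c_1<10^{-3}$ with the following property. Let $0<\delta\le1/2$ and let $\ell\ge16/\delta^2$ be an integer. Then there are symmetric $F_1,F_2$ with eigenvalues in $[3/4,6/5]$, and matrices $Y_0,U$ of norm one, such that:*

*(a) $\operatorname{rank}Y_0=1$ and $\langle Y_0,U\rangle\ge\delta/4$;*

*(b) for every integer $1\le\rho\le e^{\delta^2\ell/12}$, the squares of the $\rho$ largest singular values of $U$ sum to at most $\delta^2$;*

*(c) $\mathcal NU=U$, and the eigenvalues of $\mathcal N$ on $U^\perp$ lie in $[1/2,\,1-c_1/\ell^2]$.*

**Proof.** *Step 1: the matrices $U$ and $Y_0$.* Let $h\ge0$ be the largest integer for which $\zeta=(9/25)^h$ satisfies $\ell\zeta\ge4/\delta^2$. Then $h\le\ell$ and $\ell\zeta<12/\delta^2$.

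Index rows and columns by the following set of words over the alphabet $\{1,2\}$, where $1^j$ consists of $j$ ones:

$$\Omega=\{1^j:0\le j<h\}\cup\{1^hw:\ w\text{ has length less than }\ell\}.$$

This set contains the empty word $\emptyset$ and every prefix of each of its words. Put $\alpha_1=3/5$ and $\alpha_2=4/5$, so that $\alpha_1^2+\alpha_2^2=1$. Define $\varphi_\emptyset=1$ and $\varphi_{wa}=\alpha_a\varphi_w$. With $u_w$ the standard basis vectors, set

$$\Phi=\operatorname{diag}(\varphi_w)_{w\in\Omega},\qquad U=\Phi/\|\Phi\|,\qquad Y_0=u_\emptyset u_\emptyset^T.$$

The words of length less than $h$ contribute less than $2$ to $\|\Phi\|^2$. For $0\le j<\ell$, the words of length $h+j$ contribute $\zeta$ in total, and each contributes at most $\zeta(16/25)^j$. Thus $\ell\zeta\le\|\Phi\|^2\le16/\delta^2$, which proves (a).

Split the levels at $j_0=\lceil3\ln\rho\rceil$. The $\rho$ largest numbers $\varphi_w^2$ sum to at most

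$$2+\zeta j_0+\zeta\rho\sum_{j\ge j_0}(16/25)^j\le2+\zeta(3\ln\rho+4).$$

After division by $\ell\zeta$ this is at most $\delta^2/2+\delta^2/4+\delta^2/4$. This proves (b).

*Step 2: the matrices $F_1,F_2$.* Define $V_au_w=u_{wa}$ if $wa\in\Omega$, and $V_au_w=0$ otherwise. Put

$$D=\tfrac1{20}(V_1+V_2+V_1^T+V_2^T).$$

Since $\|V_a\|_2\le1$, we have $\|D\|_2\le1/5$. Also

$$\Phi^{1/2}V_a\Phi^{-1/2}=\alpha_a^{1/2}V_a,\qquad\Phi^{1/2}V_a^T\Phi^{-1/2}=\alpha_a^{-1/2}V_a^T.$$

Hence $\|\Phi^{1/2}D\Phi^{-1/2}\|_2\le1/4$, that is, $0\preceq D\Phi D\preceq\Phi/16$. Define

$$S=\Phi^{-1/2}\big[\Phi^{1/2}(\Phi-D\Phi D)\Phi^{1/2}\big]^{1/2}\Phi^{-1/2}.\tag{9}$$

Then $S\Phi S+D\Phi D=\Phi$. The matrix in brackets lies between $\frac{15}{16}\Phi^2$ and $\Phi^2$. Operator monotonicity of the square root gives $\sqrt{15/16}\,I\preceq S\preceq I$.

Take $F_1=S+D$ and $F_2=S-D$. Their eigenvalues lie in $[3/4,6/5]$, so those of $\mathcal N$ are at least $9/16$. Moreover $\mathcal NY=SYS+DYD$, and hence $\mathcal N\Phi=\Phi$.

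*Step 3: the gap.* The matrix $K_S+K_D$ solves $K\Phi+\Phi K=\Phi$, so it equals $I/2$. The nonzero components of $D$ are $D^{(\alpha_a)}=V_a^T/20$ and $D^{(1/\alpha_a)}=V_a/20$. Let $c_*\in(0,1)$ be the least eigenvalue of the Cauchy matrix on $\{3/5,4/5,5/4,5/3\}$. By Lemma 3.2,

$$\langle Y-\mathcal NY,Y\rangle=\mathcal E_S(Y)+\mathcal E_D(Y)\ge\mathcal E_D(Y)\ge c_*\sum_\mu\|\Delta_\mu\|^2,\tag{10}$$

where

$$20\Delta_{\alpha_a}=V_a^TY-\alpha_aYV_a^T,\qquad20\Delta_{1/\alpha_a}=V_aY-\alpha_a^{-1}YV_a.$$

Let $\mathcal VY=\alpha_1V_1YV_1^T+\alpha_2V_2YV_2^T$. The two summands are orthogonal, so $\|\mathcal V\|_2\le1$. Since $\mathcal V^{h+\ell}=0$, we have $\|(I-\mathcal V)^{-1}\|_2\le2\ell$. Also $(I-\mathcal V)\Phi=Y_0$.

For $va\in\Omega$, row $va$ of $Y-\mathcal VY$ equals row $v$ of $20\Delta_{\alpha_a}$. The entry $(\emptyset,va)$ of $Y-\mathcal VY$ is $Y_{\emptyset,va}$, which is $-\alpha_a$ times the entry $(\emptyset,v)$ of $20\Delta_{1/\alpha_a}$. The only remaining entry is $y=Y_{\emptyset\emptyset}$. Therefore

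$$\|(I-\mathcal V)(Y-y\Phi)\|^2=\|Y-\mathcal VY-yY_0\|^2\le400\sum_\mu\|\Delta_\mu\|^2.$$

If $Y\perp\Phi$, it follows that

$$\|Y\|^2\le\|Y-y\Phi\|^2\le1600\,\ell^2\sum_\mu\|\Delta_\mu\|^2.$$

Together with (10), this proves (c) with $c_1=c_*/1600$. □

A polynomial of degree proportional to $\ell$ can separate $U$ from the rest of the spectrum. We now use Lemma 2.3 to make the algorithm apply such a polynomial.

**Theorem 3.1.** *For every $0<\varepsilon_0<1/2$ there are $c>0$ and $\kappa_0$ such that*

$$\varepsilon^{-c\kappa}\le\Psi_{\rm II}(\kappa,\varepsilon)\le\varepsilon^{-\kappa}\qquad\text{for all }\kappa\ge\kappa_0,\ 0<\varepsilon\le\varepsilon_0.$$

*The lower bound holds with $A,B$ symmetric positive definite and $\kappa(B)<1.3$.*

**Proof.** For $r\le4$ and $\varepsilon<1/2$, the bound of Lemma 3.1 is at most $\varepsilon^{-4-\kappa\ln2}$. This gives the upper bound for $\kappa\ge14$. The lower bound takes four steps.

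*Step 1: the parameters.* Put $\delta=(1-2\varepsilon_0)/8$ and $\varepsilon_1=(1-4\delta)/2>\varepsilon_0$. Let $q=2d+1$ be the largest odd integer satisfying

$$q<\frac{\sqrt\delta}{10}\,\kappa\ln\frac{\varepsilon_1}\varepsilon.\tag{11}$$

Set

$$s=\frac q\kappa,\qquad\ell=\Big\lfloor\frac{\delta^2\sqrt{c_1}}{16}\,q\Big\rfloor,\qquad g=\frac{c_1}{\ell^2},\qquad z_0=\frac4{\kappa^2},\qquad b=1-g-z_0.$$

The ratio $\ln(\varepsilon_1/\varepsilon)/\ln(1/\varepsilon)$ has a positive lower bound on $(0,\varepsilon_0]$. We can therefore choose $\kappa_0$ and $c_2>0$, depending only on $\varepsilon_0$, so that $\kappa\ge\kappa_0$ implies

$$q\ge3,\qquad\ell\ge16/\delta^2,\qquad z_0\le\delta^2/2,\qquad\ell\ge c_2\kappa\ln(1/\varepsilon).\tag{12}$$

In particular $0.9\le b\le1$. Take $F_1,F_2,Y_0,U$ from Lemma 3.3, and take the nodes

$$z_j=z_0+b\sin^2\theta_j,\qquad\theta_j=\pi j/q,\qquad0\le j\le d.$$

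In (3), the eigenvalues of $G$ lie in $[z_0,2]$ and those of $H$ lie in $[3/4,6/5]$. Thus $\kappa(A)^2\le\kappa^2/2$ and $\kappa(B)^2\le8/5$, as required.

*Step 2: the polynomials.* Let $T_q$ be the Chebyshev polynomial of degree $q$. For $\lambda=z_0+bu^2$ we have

$$L_0(\lambda)=\frac{(-1)^dT_q(u)}{qu},\qquad L_j(\lambda)=2(-1)^j\cos\theta_j\,\frac{(\lambda-z_0)L_0(\lambda)}{\lambda-z_j}\quad(j\ge1).\tag{13}$$

Indeed, the first expression is a polynomial of degree $d$ in $\lambda$, and it equals $\sin q\theta/(q\sin\theta)$ when $u=\sin\theta$. The second follows because $(\lambda-z_0)L_0(\lambda)$ has derivative $(-1)^j/(2\cos\theta_j)$ at $z_j$.

The inequalities $\sin\theta_j\ge2j/q$ and $\cos\theta_j\ge(q-2j)/q$ give

$$\sum_{j=1}^d\frac1{\sin^2\theta_j}\le\frac{\pi^2q^2}{24},\qquad\sum_{j=1}^d\frac1{\cos^2\theta_j}\le\frac{\pi^2q^2}8.\tag{14}$$

First let $\lambda\in[1/2,1-g]$. Then $u=\sin\theta\ge1/2$ with $\theta\in[0,\pi/2]$, and

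$$\lambda-z_j=b\sin(\theta+\theta_j)\sin(\theta-\theta_j).$$

We have $\sin\theta\cos\theta_j\le\sin(\theta+\theta_j)$ and $|\sin q\theta|\le q|\sin(\theta-\theta_j)|$. So (13) gives $|L_j(\lambda)|\le2$ for $j\ge1$. It also gives $|(\lambda-z_j)L_j(\lambda)|\le2/q$. Hence $|f_j(\lambda)|\le2+2/(qz_j)$, and by (14),

$$\max_{[1/2,1-g]}|f_0|\le\frac2{qz_0},\qquad\sum_{j=1}^d\max_{[1/2,1-g]}|f_j|\le2q.\tag{15}$$

Next let $\lambda=1$. Then $u=\cosh\psi\le2$, where $\sinh\psi=\sqrt{g/b}$. Thus $T_q(u)=\cosh q\psi\ge q\sinh\psi\ge q\sqrt g$. Furthermore $z_j(1-z_j)\ge b^2\sin^2\theta_j\cos^2\theta_j$. From (13) and (14) we obtain

$$|f_0(1)|\ge\frac{\sqrt g}{2z_0},\qquad\sum_{j=1}^d|f_j(1)|\le\frac{2z_0|f_0(1)|}{b^2}\cdot\frac{\pi^2q^2}6\le5q^2z_0|f_0(1)|.\tag{16}$$

*Step 3: application of Lemma 2.3.* Write $Y_0=\nu U+Y'$ with $Y'\perp U$. Then $\nu\ge\delta/4$, $\|Y'\|\le1$, and

$$W_j=\nu f_j(1)U+f_j(\mathcal N)Y'$$

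is an orthogonal decomposition. By (16) and the choice of $\ell$,

$$\omega:=\nu|f_0(1)|\ge\frac{\delta\sqrt{c_1}}{8\ell z_0}\ge\frac2{\delta qz_0}.$$

Lemma 3.3(c) and (15) give $\|f_0(\mathcal N)Y'\|\le\delta\omega$. So $\widehat W$ is within $\delta$ of $U$ or of $-U$. In addition, $\|W_0\|\ge\omega>1/(qz_0)$, and

$$\sum_{j=1}^d\|W_j\|\le5q^2z_0\omega+2q<7q^2z_0\|W_0\|.$$

By (12), Lemma 2.3 applies with $\Lambda=7q^2z_0=28s^2$. It produces a solution $X^*$ of rank four. Using (5) and $1+t^2\le e^t$ for $t\ge0$, we get

$$\|X^*\|\le1+28s^2/\delta+4s^2\le1+36s^2/\delta\le e^{6s/\sqrt\delta}.$$

The product formula for $\sinh$ gives

$$\gamma=\prod_{j=1}^d\Big(1+\frac{z_0}{b\sin^2\theta_j}\Big)\le\prod_{j=1}^\infty\Big(1+\frac{s^2}{bj^2}\Big)\le e^{\pi s/\sqrt b}\le e^{4s}.$$

By (11), therefore,

$$\gamma\|X^*\|\le e^{10s/\sqrt\delta}<\varepsilon_1/\varepsilon.\tag{17}$$

*Step 4: the rank.* Let $\rho=\lfloor e^{\delta^2\ell/12}\rfloor$ and suppose $\operatorname{rank}Z\le\rho-6$. Then $Z'=2\gamma(Z-X^*)+J(e_0,0)$ has rank at most $\rho$.

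The nonzero singular values of $J(0,U)$ are those of $U/\sqrt2$, each taken twice. By Lemma 3.3(b), both $J(0,U)$ and $-J(0,U)$ are at distance at least $\sqrt{1-\delta^2}$ from $Z'$. Now (6) gives

$$2\gamma\|X_{d+2}-Z\|\ge\|J(0,\widehat W)-Z'\|-2\delta\ge\sqrt{1-\delta^2}-3\delta\ge2\varepsilon_1.$$

By (17), $\|X_{d+2}-Z\|>\varepsilon\|X^*\|$. Thus $\operatorname{rank}_\varepsilon X_{d+2}\ge\rho-5$. After increasing $\kappa_0$, we have $\rho-5\ge e^{\delta^2\ell/24}$. By (12) the lower bound holds with $c=c_2\delta^2/24$. □

## 4. Examples for the rank bounds

The examples below are exact and use no floating-point computation.

**Example 1.** The threshold $1/2$ is visible after one step. Use the block form (3) with the single node $z_0=z$, so that $n=6$, and take

$$F_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad F_2=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad Y_0=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

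Then $\mathcal NY_0=I_2$. For $X^*=J(\sqrt2,zY_0)$ we get $\mathcal MX^*=zJ(\sqrt2,I_2)$, and Lemma 2.1 gives

$$X_2=\frac{2+z}4\,J(\sqrt2,I_2).$$

As $z\to0$, the solution tends to a matrix of rank two and norm $\sqrt2$. The singular values of $X_2$ tend to $1/2$ (twice) and $1/\sqrt8$ (four times). So the distance from $X_2$ to the matrices of rank two tends to half the norm of the solution.

**Example 2.** Take $N=1023$ and equal $\sigma_i$ in Theorem 2.1, so that $n=2056$ and $k=9$. Let $\tau$ be sufficiently small. Both $C$ and $X^*$ have rank four, but after nine steps

$$\operatorname{rank}_{0.1}X_{10}\ge\lceil0.96\cdot2044\rceil=1963.$$

By Lemma 2.2, no iterate of any equation of this order with a rank-four solution has numerical rank above $1978$ at this tolerance.

**Example 3.** Take any equation admitted in Problem II, and apply Craig's method on all of $\mathbb R^{n\times n}$, without skew-symmetrization. It converges to the same $X^*$. The operator $\mathcal M$ is replaced by $X\mapsto GXH$, which preserves rank, so the iterate after $k$ steps has rank at most $4k$. In Example 2 this is at most $36$. The proof of Lemma 3.1 now bounds all numerical ranks by

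$$4\Big\lceil\frac\kappa2\ln\frac2\varepsilon\Big\rceil.$$

The exponential growth in Theorem 3.1 is thus caused by imposing skew-symmetry at every step.

## References

[1] C.-F. Chen, M.J. Kastoryano, A. Gilyén, An efficient and exact noncommutative quantum Gibbs sampler, arXiv:2311.09207.

[2] E.J. Craig, The $N$-step iteration procedures, J. Math. and Phys. 34 (1955) 64–73.

[3] A. Gilyén, C.-F. Chen, J.F. Doriguello, M.J. Kastoryano, Quantum generalizations of Glauber and Metropolis dynamics, arXiv:2405.20322.

[4] D. Gottesman, M.B. Hastings, Entanglement versus gap for one-dimensional spin systems, New J. Phys. 12 (2010) 025002.

[5] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math. 33 (1979) 181–194.

[6] G.-X. Huang, F. Yin, K. Guo, An iterative method for the skew-symmetric solution and the optimal approximate solution of the matrix equation $AXB=C$, J. Comput. Appl. Math. 212 (2008) 231–244.

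[7] D. Kressner, M. Plešinger, C. Tobler, A preconditioned low-rank CG method for parameter-dependent Lyapunov matrix equations, Numer. Linear Algebra Appl. 21 (2014) 666–684.

[8] D. Kressner, A. Uschmajew, On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems, Linear Algebra Appl. 493 (2016) 556–572.

[9] J. Lungová, M. Plešinger, On bounds for rank growth of iterands in conjugate gradients for Lyapunov equation, arXiv:2609.39308.

[10] Y.X. Peng, X.Y. Hu, L. Zhang, An iteration method for the symmetric solutions and the optimal approximation solution of the matrix equation $AXB=C$, Appl. Math. Comput. 160 (2005) 763–777.

[11] C. Rouzé, D. Stilck França, Á.M. Alhambra, Efficient thermalization and universal quantum computing with quantum Gibbs samplers, arXiv:2403.12691.

[12] V. Simoncini, Y. Hao, Analysis of the truncated conjugate gradient method for linear matrix equations, SIAM J. Matrix Anal. Appl. 44 (2023) 359–381.

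[13] W. van Dam, P. Hayden, Universal entanglement transformations without communication, Phys. Rev. A 67 (2003) 060302.
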